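# Secure Integrated Sensing and Communication under Packet Deadlines: The Gaussian Reliability Function at High Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter senses a target that also eavesdrops, while sending a long stream of packets that are each due $n$ channel uses after they arrive. The encoder has memory, but it uses no feedback and no pre-shared key. Late packets must still be delivered. The target's observation must resemble that of a nominal i.i.d. probing waveform, independently of the secret part of the stream. For finite physically-degraded channels with transmitter actions, whose input law is identifiable at the target, we reduce the smallest deadline-miss probability for every $n$ to a finite-dimensional optimization. For the scalar Gaussian channel we bound the exponent of this probability at all rates, and we find it in closed form on an interval of rates adjoining the secrecy capacity. The converse is a new sphere-packing bound for one part of a message. It also gives the exact exponent of bit-wise unequal error protection on the Gaussian channel at high rates.

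**Index Terms:** integrated sensing and communication, wiretap channel, latency, reliability function, unequal error protection

## I. Introduction

In integrated sensing and communication (ISAC), the waveform that illuminates a target also carries data, so the target can eavesdrop. Secrecy-distortion regions for this problem were found in [1] and, with transmitter actions, in [2]. To address low latency, Welling, Günlü, and Yener [3] removed feedback from the encoder, proved a finite-blocklength inner bound, and asked for a converse. Second-order bounds for wiretap block codes are given in [4].

These analyses equate latency with blocklength. A link that carries many packets has more freedom, because only the decoding of a packet is urgent. The randomness that protects the packet can be delivered much earlier. Khalil et al. [5] used this idea to obtain delay-limited secrecy rates over fading channels with long coherence blocks. We ask how reliably a deadline of $n$ channel uses can be met at a given secret rate. We use the secrecy measure of [3, Definition 3], which combines secrecy with stealth in the sense of [6].

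We make three contributions.

1. For finite physically-degraded channels with an identifiable input law, we characterize the smallest deadline-miss probability for every $n$ (Theorem 1).
2. For the scalar Gaussian channel, we determine the exponent of that probability at high rates, and bound it at the remaining rates (Theorem 2).
3. We prove a sphere-packing bound for a message that shares its codeword with other information (Theorem 3). At high rates it settles bit-wise unequal error protection on the Gaussian channel (Corollary 1).

Shannon [7] found the Gaussian reliability function at high rates when the whole message is protected equally. Protecting only some bits is studied in [8]. Achievable exponents of superposition codes, including the gain from decoding the layers jointly, are studied in [9], [10]. Inner and outer bounds on Gaussian broadcast exponents appear in [11], and the second-order Gaussian broadcast region in [12]. To our knowledge, no matching converse was known for the exponent of one part of a message on this channel.

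Our converse uses the triangular transport of Knothe [13], which Rioul [14] applied to the entropy power inequality, and a one-dimensional case of Caffarelli's contraction theorem [15]. We first define the model and treat a fixed latency. We then let the latency grow.

## II. Problem Definition

We use the channel of [3]. An action selects the law of the states $(S_1,S_2)$. The legitimate receiver observes $Y=(Y_1,S_1)$ and the target observes $Z=(Y_2,S_2)$. We write $X$ for the pair of action and channel input. The channel is memoryless and physically degraded, so $X-Y-Z$ is a Markov chain. The echo $(Y_1,Y_2)$ is used only to estimate the states. Logarithms are natural.

Fix a nominal probing law $P_X$, with induced law $P_Z$. Put $I_Y=I(X;Y)$ and $I_Z=I(X;Z)$, and assume $I_Y>I_Z$. For bounded distortion measures, let $D_1,D_2$ be the distortions of the optimal per-letter estimators under $P_X$. We consider two families.

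- **(F)** All alphabets are finite, and distinct input laws induce distinct laws of $Z$.
- **(G)** $Y=X+N$ and $Z=Y+N'$, with independent noises $N\sim\mathcal N(0,1)$ and $N'\sim\mathcal N(0,\sigma^2)$, $\sigma^2>0$. The nominal law is $\mathcal N(0,P)$.

Family (G) is what remains of a Gaussian ISAC channel with additive, input-independent states once each receiver subtracts its state.

**Definition 1.** Time is divided into $B'\ge B$ slots of $n$ channel uses. Packet $W_b=(M_{1,b},M_{2,b})$ arrives at the start of slot $b\le B$. Packets are i.i.d. and uniform on $\mathcal W=\mathcal M_1\times\mathcal M_2$, where $\log|\mathcal M_j|=nR_j$. The input in a slot is a function of the packets received so far and of private randomness. The receiver forms $\widehat W_b$ at the end of slot $b$, and a final estimate $\widetilde W^B$ at the end of slot $B'$.

A miss probability $\epsilon$ is *achievable* if, for every $\delta>0$, there is such a code with $B'\le(1+\delta)B$ and

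$$
\begin{aligned}
&\tfrac1B\textstyle\sum_b\Pr[\widehat W_b\ne W_b]\le\epsilon+\delta &&\text{(deadline)}\\
&\Pr[\widetilde W^B\ne W^B]\le\delta &&\text{(reliability)}\\
&\big\|P_{M_2^BZ^{nB'}}-P_{M_2^B}P_Z^{nB'}\big\|_1\le\delta &&\text{(secrecy)}
\end{aligned}
$$

and with expected distortions at most $D_j+\delta$. In (G), the expected power per channel use must also be at most $P+\delta$. The infimum of achievable $\epsilon$ is denoted by $\epsilon_n^*$. ◊

In (F), the secrecy constraint forces the average input law to approach $P_X$, so distortions below $D_j$ are impossible. Varying $P_X$ gives the tradeoff with sensing.

**Definition 2.** A *packet code* consists of a random variable $T$, an independent message $W$ uniform on $\mathcal W$, a stochastic encoder $P_{X^n|WT}$, and a decoder $\widehat W(Y^n,T)$. Its error is $\Pr[\widehat W\neq W]$. ◊

## III. Performance Limits at a Fixed Latency under Partial Secrecy

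Define

$$R=R_1+R_2,\qquad J=\max\{R,\;R_2+I_Z\},$$

and assume $J\le I_Y$.

**Theorem 1.** The following hold for every $n$.

(a) In (F) and (G), $\epsilon_n^*$ is at most the error of any packet code with

$$X^n\sim P_X^n,\qquad I(X^n;Y^n|T)\ge nJ. \tag{1}$$

(b) In (F) and (G), for every $\delta>0$ there is a packet code with error at most $\epsilon_n^*+\delta$ such that $I(X^n;Y^n|T)\ge nJ-\delta$ and $\|P_{Z^n}-P_Z^n\|_1\le\delta$. In (G), it also satisfies $\mathbb E\|X^n\|^2\le nP+\delta$.

(c) In (F), $\epsilon_n^*$ equals the minimum error of a packet code satisfying (1). It suffices that $T$ take $|\mathcal X|^n+2$ values.

Thus a slot must carry $nJ$ nats to the receiver, but only $nR$ of them have a deadline. The others replenish a key.

*Achievability Proof.* We let a key select the codebook, as in [16], and renew the key, as in [5]. Take a packet code satisfying (1), and put $I=I(X^n;Y^n|T)$. Include in $T$ a uniform cyclic shift of the message. Then $X^n\sim P_X^n$ conditionally on each value of $W$.

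We use the soft-covering lemma [17]. It states that if codewords are drawn i.i.d. from $P_X$ at a rate above $I_Z$, then the output at $Z$ of a uniformly chosen codeword has vanishing expected variational distance from the i.i.d. law. Consequently, a random wiretap code carries any fixed content at rate $(I_Y-I_Z)/2$ with vanishing error and with a nearly nominal output at $Z$ [6]. We call one use of such a code a *service block*.

*Frames.* Fix $\eta>0$. A frame has $m$ slots. It uses a key $K$ with $\lceil e^{m(nI_Z+\eta)}\rceil$ values and a fresh uniform index $F$ with $\lfloor e^{m(I-nR)}\rfloor$ values.

For each key value, draw an independent tree code as follows. First draw $T_1,\dots,T_m$ i.i.d. Then, for each node $(F,w_1,\dots,w_b)$, draw an input independently from $P_{X^n|W=w_b,T=T_b}$. The transmitter follows the path given by $F$ and its packets. The receiver knows $K$, and applies the packet decoder in each slot. Over the ensemble, the slots are i.i.d. copies of the packet code.

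*Late decoding.* Let $\imath_b$ be the information density, conditional on $T_b$, between a candidate input and the output of slot $b$. The receiver lists all paths such that

$$\sum_{b=b_0}^m\imath_b\ge(m-b_0+1)I-\eta m\qquad\text{for all }b_0\le m.$$

By the law of large numbers, the true path is listed with probability tending to one.

Consider the paths with the correct $F$ that first leave the true path in slot $b_0$. The sum of $\exp(\sum_{b\ge b_0}\imath_b)$ over these paths has expectation at most $|\mathcal W|^{m-b_0+1}$. Since $I\ge nR$, at most $e^{\eta m}$ of them are listed on average. The size of $F$ gives the same bound for the paths with a wrong $F$. Hence a random hash of $(F,W^m)$, of length $2\eta m$ nats, identifies the true path with probability tending to one.

After the frame, a service block carries this hash and a fresh uniform index $F'$ of $2\eta m$ nats.

*Key renewal and secrecy.* For fixed $(F,W^m)$, the inputs belonging to different key values are independent with law $P_X^{nm}$. By soft covering, a uniform key makes the target's observation nearly nominal and nearly independent of $(F,W^m)$. The service block has the same property with respect to its content.

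The triple $(F,M_1^m,F')$ is uniform. By (1), it has at least $\frac12e^{m(nI_Z+2\eta)}$ values. Reducing it modulo the key size therefore gives a nearly uniform key for the next frame. This triple is independent of all secret messages and of the target's observations before the frame.

By induction and the triangle inequality, the following holds before each of any fixed number of frames. The secret messages, the target's past observations, and the current key are within $o(1)$ of being independent, with nominal observations and a uniform key.

*Schedule.* Send the first key in a service block, and then send $\nu$ frames with their service blocks. Packets that arrive during service blocks miss their deadlines. They form a fraction $O(\eta+1/\nu)$ of all packets, and one last service block delivers them after slot $B$.

Use independent ensembles for all frames and service blocks. The entire input is then i.i.d. $P_X$ over the ensemble. As $m\to\infty$, the empirical distortions, power, and miss frequency within frames converge in mean, while the expected final error and secrecy distance vanish. Hence one realization of the code meets all the constraints. Taking $\eta$ small and $\nu$ large proves (a).

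*Converse Proof.* Take a code as in Definition 1 and put $\ell=nB'$. Below, $o(1)$ tends to zero with $\delta$, for fixed $n$ and uniformly in $B$. Fano's inequality gives

$$nBR\le I(X^\ell;Y^\ell)+B\,o(1).$$

By continuity of conditional entropy, secrecy gives $I(M_2^B;Z^\ell)\le B\,o(1)$. With Fano's inequality and degradedness, we obtain

$$nBR_2\le I(X^\ell;Y^\ell)-I(X^\ell;Z^\ell)+B\,o(1).$$

We next show that $I(X^\ell;Z^\ell)\ge \ell I_Z-B\,o(1)$. In (F), this follows from continuity of entropy, because the average input law approaches $P_X$. In (G), the actual and nominal densities $p,q$ of $Z^\ell$ are both at most $k=(2\pi(1+\sigma^2))^{-\ell/2}$. Therefore

$$\int p\log\frac kp\ \ge\int\min(p,q)\log\frac kq-\delta\ \ge\int q\log\frac kq-O(\ell\sqrt\delta),$$

where the last step is the Cauchy–Schwarz inequality. This is the required lower bound on $h(Z^\ell)$.

It follows that $I(X^\ell;Y^\ell)\ge B(nJ-o(1))$. Expand this quantity over slots by the chain rule. The last $B'-B$ slots contribute $B\,o(1)$. In (G), this uses the power constraint and concavity of the Gaussian capacity.

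Now choose a slot uniformly from the first $B$, and let $T$ consist of its index and all earlier outputs at the receiver. By causality, the packet of that slot is independent of $T$. The resulting packet code proves (b).

For (c), Carathéodory's theorem reduces $T$ to $|\mathcal X|^n+2$ values while preserving $P_{X^n}$, the error, and the information. Let $\delta\to0$ along a convergent subsequence. In (F), the rows of $P_{Z|X}$ are linearly independent, and so are the rows of its $n$-fold product. Hence the limit satisfies $X^n\sim P_X^n$. ∎

## IV. Reliability Function under Partial Secrecy

From now on we consider (G), with $|\mathcal M_j|=\lceil e^{nR_j}\rceil$. Put $\Pi=1+P$, so that $I_Y=\frac12\log\Pi$. For $1\le\Omega<\Pi$ and $0<r<\frac12\log(\Pi/\Omega)$, define

$$
\beta=\Omega-1+\sqrt{\Omega(e^{2r}-1)(\Pi-\Omega)},\qquad
\gamma=\frac{\beta+\sqrt{\beta^2+4\Omega e^{2r}}}{2\Omega e^{2r}},
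$$

$$
E_{\rm sp}(r,\Omega)=\frac{P-\beta\gamma}{2}-\log\gamma,\qquad
\rho(r,\Omega)=\frac{(\gamma-1)(1+\Omega\gamma)}{1-e^{-2r}}. \tag{2}
$$

For $\Omega=1$, $E_{\rm sp}$ is Shannon's sphere-packing exponent [7]. Also define

$$E_{\rm rc}(R,\Omega)=\sup_{r\ge R:\ \rho(r,\Omega)\le1}\big[E_{\rm sp}(r,\Omega)+\rho(r,\Omega)(r-R)\big].$$

Finally, let $E_0(s)=\frac s2\log\big(1+\frac P{1+s}\big)$ be Gallager's function for i.i.d. Gaussian inputs [18], and put

$$E_{\rm iid}(R)=\sup_{s\ge0}\,[E_0(s)-sR],\qquad \underline E_{\rm iid}(R)=\max_{0\le s\le1}[E_0(s)-sR].$$

**Theorem 2.** Fix $R_1\ge0$ and $R_2>0$ with $J<I_Y$, and let

$$\Omega=e^{2(J-R)}=\max\{1,e^{2(I_Z-R_1)}\}.$$

Then

$$
\begin{aligned}
\liminf_{n\to\infty}-\tfrac1n\log\epsilon_n^*&\ge\min\{E_{\rm rc}(R,\Omega),\underline E_{\rm iid}(R)\},\\
\limsup_{n\to\infty}-\tfrac1n\log\epsilon_n^*&\le\min\{E_{\rm sp}(R,\Omega),E_{\rm iid}(R)\}.
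\end{aligned}
$$

The bounds coincide if $\rho(R,\Omega)\le1$ and either $E_{\rm sp}(R,\Omega)\le\underline E_{\rm iid}(R)$ or $\underline E_{\rm iid}(R)=E_{\rm iid}(R)$. For each $R_1<I_Y$, this holds on a nonempty interval of $R_2$ ending at $\min\{I_Y-I_Z,\,I_Y-R_1\}$.

The first term in each minimum is the cost of renewing the key. The second is the cost of imitating an i.i.d. waveform, whose energy in a slot is occasionally low.

For example, let the signal-to-noise ratios be 20 dB and 10 dB, so that the secrecy capacity is $1.109$ nats. At $R_1=0$ and $R_2=1.05$, we have $\rho=0.86$ and the exact exponent is $0.0244$. A block code whose receiver decodes the message together with a randomization index of rate $I_Z$ has exponent at most $E_{\rm sp}(J,1)=0.0036$.

The main step in the converse is the following bound. It assumes no superposition structure.

**Theorem 3.** Let $R>0$, $\Omega\ge1$, and $\Omega e^{2R}<\Pi$. Consider packet codes with $|\mathcal W|\ge e^{nR-o(n)}$ and $\mathbb E\|X^n\|^2\le nP+o(n)$, such that $\|X^n\|^2/n\to P$ in probability and

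$$I(X^n;Y^n|W,T)\ge\tfrac n2\log\Omega-o(n).$$

Their errors $\epsilon_n$ satisfy $\limsup-\frac1n\log\epsilon_n\le E_{\rm sp}(R,\Omega)$.

**Corollary 1.** Consider codes for $Y=X+N$ whose codewords have energy at most $nP$. Let them carry independent uniform messages $W,W'$ of rates $R>0$ and $R'\ge0$, with $R+R'<I_Y$, and let the error probability of $W'$ vanish. The best error exponent for $W$ is at most $E_{\rm sp}(R,e^{2R'})$, with equality if $\rho(R,e^{2R'})\le1$.

*A variational formula.* All the proofs use the functions

$$
\begin{aligned}
\Delta(\alpha,\gamma)&=\gamma-1-\log\gamma+\tfrac\Omega2(\gamma-1)^2+\tfrac{\Pi-\Omega}2(1-\alpha)^2,\\
\Sigma(\alpha,\gamma)&=\alpha^2(\Pi-\Omega)+\gamma^2\Omega .
\end{aligned}
$$

We claim that

$$E_{\rm sp}(r,\Omega)=\min\Big\{\Delta(\alpha,\gamma):\ \gamma>0,\ \tfrac12\log\frac{\Sigma(\alpha,\gamma)}{\gamma^2\Omega}\le r\Big\}. \tag{3}$$

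The function $\Delta$ is strictly convex, and its unconstrained minimizer $(1,1)$ is infeasible. The minimum therefore lies on the ray $\alpha=\gamma\sqrt{\Omega(e^{2r}-1)/(\Pi-\Omega)}$. On that ray,

$$\Delta=\tfrac12\Omega e^{2r}\gamma^2-\beta\gamma+\tfrac\Pi2-1-\log\gamma,$$

and minimizing over $\gamma$ gives (2). With $b=1/\Sigma$ and a multiplier $\rho>0$, the stationarity conditions are

$$\alpha=\frac1{1+\rho b},\qquad \Omega\gamma(\gamma-\alpha)=\alpha(1+\rho-\gamma). \tag{4}$$

Together they imply

$$(\gamma-1)(1+\Omega\gamma)=\rho(1-b\,\Omega\gamma^2). \tag{5}$$

At the minimizer, $b\,\Omega\gamma^2=e^{-2r}$. Hence $\gamma>1$, the multiplier is $\rho(r,\Omega)$, and $\lambda:=(\gamma-1)/\rho$ lies in $(0,1)$.

*Achievability Proof of Theorem 2.* By Theorem 1(a), it suffices to construct packet codes that satisfy (1). Fix $r\ge R$ with $\rho(r,\Omega)\le1$, and fix $s\in(0,1]$. Increase $\Omega$ slightly, keeping the same symbol, so that $R+\frac12\log\Omega>J$. Let $\alpha,\gamma,\rho,\lambda,\Sigma$ be the values at the minimizer of (3). Write $\phi_a$ for the $\mathcal N(0,aI_n)$ density.

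*Code.* Let $U\sim\phi_{\Pi-\Omega}$ and $V\sim\phi_{\Omega-1}$ be independent. Call $(u,v)$ typical if $\|u\|^2$, $\|v\|^2$, and $\langle u,v\rangle$ are within $n^{2/3}$ of their means. The probability $p_0$ of being atypical tends to zero and satisfies $p_0\ge e^{-o(n)}$.

For each message $w$, independently draw:

- a copy $U_w$ of $U$;
- copies $V_{w,1},\dots,V_{w,L}$ of $V$, where $L=\lceil\Omega^{n/2}\rceil$;
- a vector $\widetilde X_w$ with the law of $U+V$ given that $(U,V)$ is atypical.

Let $T$ be this codebook. The encoder chooses $l$ uniformly. It sends $U_w+V_{w,l}$ if the pair is typical, and $\widetilde X_w$ otherwise. The input is then exactly $\mathcal N(0,PI_n)$.

The decoder maximizes $m=m_1+m_2+m_3$ over $w$, where

$$
m_1=\frac{\phi_{\gamma^2\Omega}(y-\alpha U_w)}{\phi_\Sigma(y)},\qquad
m_2=\frac1L\sum_l\frac{\phi_{\gamma^2}(y-\alpha U_w-\gamma V_{w,l})}{\phi_\Sigma(y)},
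$$

$$
m_3=\frac{p_0\,\phi_1(y-\widetilde X_w)^{1/(1+s)}}{\mathbb E[\phi_1(y-U-V)^{1/(1+s)}]}.
$$

For a wrong message and any $y$, each term has mean at most one. By Markov's inequality and the union bound, the error is at most $\mathbb E\min\{1,3|\mathcal W|/m\}$, with $m$ evaluated at the true message.

*Atypical pairs.* On this event, the sub-probability law of the input is dominated by $\phi_P$. Use $m\ge m_3$ and $\min\{1,x\}\le x^s$. Gallager's integral then bounds the contribution by $\exp(-n[E_0(s)-sR]+o(n))$.

*Typical pairs.* For the transmitted pair $(u,v)$, we have $m\ge m_1^{1-\lambda}m_2^\lambda\ge L^{-\lambda}e^{j(y)}$, where

$$j(y)=(1-\lambda)\log\phi_{\gamma^2\Omega}(y-\alpha u)+\lambda\log\phi_{\gamma^2}(y-\alpha u-\gamma v)-\log\phi_\Sigma(y).$$

By (4),

$$\rho\lambda=\gamma-1,\qquad \frac{\rho(1-\lambda)}{\gamma^2\Omega}=\frac1\alpha-\frac1\gamma,\qquad 1+\frac\rho\Sigma=\frac1\alpha.$$

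Comparing coefficients shows that $\phi_1(y-u-v)e^{-\rho j(y)}$ is proportional, as a function of $y$, to $\phi_{\gamma^2}(y-\alpha u-\gamma v)$.

Uniformly over typical pairs, this last density has divergence $n\Delta(\alpha,\gamma)+o(n)$ from the true output density. Under it, $j$ has mean $n(r+\frac\lambda2\log\Omega)+o(n)$. These two quantities determine the constant of proportionality:

$$\mathbb E[e^{-\rho j}\mid u,v]=\exp\Big(-n\big[E_{\rm sp}(r,\Omega)+\rho r+\tfrac{\rho\lambda}2\log\Omega\big]+o(n)\Big).$$

The factor $L^{\rho\lambda}$ cancels the last term in the brackets. Thus typical pairs contribute an exponent of at least

$$\frac{E_{\rm sp}(r,\Omega)+\rho(r-R)}{\max\{1,\rho\}}.$$

Here we used $\min\{1,x\}\le x^\rho$ if $\rho\le1$, and Jensen's inequality if increasing $\Omega$ made $\rho$ exceed one.

*Information.* Since the error vanishes, $I(W;Y^n|T)\ge nR-o(n)$. Given $W$, the index $l$ selects a word of a random Gaussian code whose rate is the capacity $\frac12\log\Omega$, except on an event of vanishing probability. If an arbitrarily small positive rate of $l$ is revealed, the rest is decodable. Hence $I(l;Y^n|W,T)\ge\frac n2\log\Omega-o(n)$.

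Therefore (1) holds for large $n$. Let $\Omega$ return to its original value, and optimize over $r$ and $s$. ∎

*Proof of Theorem 3.* We deform each output path so that decoding must fail, and we bound the likelihood cost of the deformation. We omit the superscript $n$ from vectors. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

*Step 1: A triangular map.* Let $p_i$ and $F_i$ be the conditional density and distribution function of $Y_i$ given $(T,W,Y^{i-1})$. Define

$$G_i=\Phi^{-1}(F_i(Y_i)),\qquad g_i=\frac{\partial G_i}{\partial Y_i}=\frac{p_i(Y_i)}{\varphi(G_i)}.$$

Given $(T,W)$, the $G_i$ are i.i.d. standard normal, and

$$p(Y|W,T)=\prod_i g_i\,\varphi(G_i). \tag{6}$$

The function $\psi=\varphi\circ\Phi^{-1}$ is concave. Averaging over $X_i$ given $(T,W,Y^{i-1})$ gives

$$p_i(y)=\mathbb E\,\psi(\Phi(y-X_i))\le\psi(F_i(y)).$$

Hence

$$0<g_i\le1. \tag{7}$$

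*Step 2: Typical paths.* Write $\operatorname{av}$ for the average over $i$. In probability,

$$\frac{\|G\|^2}n\to1,\qquad\frac{\|Y\|^2}n\to\Pi,\qquad\frac{\langle N,Y\rangle}n\to1,\qquad\frac{\langle N,G\rangle}n-\operatorname{av}g_i\to0. \tag{8}$$

For the last limit, condition on $(T,W,X,Y^{i-1})$ and integrate by parts in $N_i$. This shows that the variables $N_iG_i-g_i$ are martingale differences. Their second moments are bounded, by (7) and because $N_i$ and $G_i$ are standard normal.

Let $\zeta=\frac1n\log[p(Y|W,T)/\phi_\Pi(Y)]$. The hypotheses give $\mathbb E\zeta\le\frac12\log(\Pi/\Omega)+o(1)$. Also $\mathbb E\zeta^-\le1/n$, since $n\zeta$ is a log-likelihood ratio. By (6) and (8), $\zeta=\operatorname{av}\log g_i+\frac12\log\Pi+o(1)$ in probability.

Put $z_0=-\frac12\log\Omega$, and apply Markov's inequality to $\zeta^+$. For each fixed $\eta'>0$, we obtain events $\mathcal A_n$, with probabilities bounded away from zero, on which (8) holds with a deterministic $o(1)$ error and

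$$\operatorname{av}\log g_i\le z_0+\eta'. \tag{9}$$

*Step 3: Deforming the output.* For $\alpha>0$ and $c\ge0$, put $Y'=\alpha Y+cG$. For fixed $(T,W)$, this is a triangular bijection of $\mathbb R^n$ with diagonal derivatives $a_i=\alpha+cg_i$. Changing variables one coordinate at a time gives

$$\epsilon_n=\mathbb E\big[\mathbf 1\{\widehat W(Y',T)\ne W\}\,e^{-n\mathcal D}\big],\qquad
\mathcal D=\frac{\|Y'-X\|^2-\|N\|^2}{2n}-\operatorname{av}\log a_i. \tag{10}$$

Let $p'$ be the density of $Y'$ given $(W,T)$. For a constant $b>0$, put

$$\mathcal I=\frac1n\log\frac{p'(Y'|W,T)}{\phi_{1/b}(Y')}.$$

The decoding regions are disjoint, so for each fixed $\eta>0$,

$$\Pr[\widehat W(Y',T)=W,\ \mathcal I\le R-\eta]\le\frac{e^{n(R-\eta)}}{|\mathcal W|}\to0. \tag{11}$$

On $\mathcal A_n$, uniformly for bounded $(\alpha,c)$, (6) and (8) give

$$
\begin{aligned}
\mathcal D&=\operatorname{av}(a_i-1-\log a_i)+\frac{\|Y'-Y\|^2}{2n}+o(1),\\
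\mathcal I&=\operatorname{av}\log\frac{g_i}{a_i}+\frac{b\|Y'\|^2}{2n}-\frac{1+\log b}2+o(1).
\end{aligned} \tag{12}
$$

In particular, $\mathcal D\ge-o(1)$.

*Step 4: A pathwise inequality.* Fix $\eta\in(0,R/3)$. Let $(\alpha_*,\gamma_*)$ be the minimizer of (3) at $r=R-3\eta$. Put $E'=E_{\rm sp}(R-3\eta,\Omega)$ and $b=1/\Sigma(\alpha_*,\gamma_*)$. Since $\gamma_*>1$, we have $b\,\Omega\le1$. Define

$$\mathcal I_0(\alpha,\gamma)=\tfrac12\big[b\,\Sigma(\alpha,\gamma)-1-\log(b\,\Omega\gamma^2)\big],$$

so that $\mathcal I_0(\alpha_*,\gamma_*)=R-3\eta$.

For each $\rho\ge0$, let $(\alpha,\gamma)$ minimize the strictly convex function $\Delta+\rho\mathcal I_0$. This pair satisfies (4) and (5), now with $b$ fixed. Those equations and $b\,\Omega\le1$ imply $\gamma\ge1\ge\alpha$. Use the deformation with this $\alpha$ and with

$$c=(\gamma-\alpha)\sqrt\Omega.$$

In $\mathcal D+\rho\mathcal I$, the coefficient of $\langle Y,G\rangle/n$ is $c[\alpha(1+\rho b)-1]$, which is zero. By (8) and (12), it follows that on $\mathcal A_n$,

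$$\mathcal D+\rho\mathcal I=k_\rho+\operatorname{av}f(\log g_i)+o(1),$$

where $k_\rho$ does not depend on the path or the code, and

$$f(z)=ce^z-(1+\rho)\log(\alpha+ce^z)+\rho z.$$

We have

$$f''(z)=ce^z\Big[1-\frac{(1+\rho)\alpha}{(\alpha+ce^z)^2}\Big].$$

The second equation in (4) gives

$$(1+\rho)\alpha-(\alpha+c)^2=\alpha(\gamma-\alpha)(\sqrt\Omega-1)^2\ge0.$$

Hence $f$ is concave on $z\le0$, and by (7) this range contains every $\log g_i$. The same equation gives

$$f'(z_0)=\gamma-1+\Omega(\gamma-\alpha)\ge0.$$

The tangent bound at $z_0$ and (9) now yield

$$\operatorname{av}f(\log g_i)\le f(z_0)+f'(z_0)\eta'.$$

To evaluate $k_\rho+f(z_0)$, substitute $g_i=\Omega^{-1/2}$ and $\langle Y,G\rangle/n=\sqrt\Omega$ in (12). This gives $\mathcal D=\Delta(\alpha,\gamma)$ and $\mathcal I=\mathcal I_0(\alpha,\gamma)$. By the choice of $(\alpha,\gamma)$, the value $k_\rho+f(z_0)$ is therefore at most $E'+\rho(R-3\eta)$.

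Set $\rho_{\max}=(E'+2\eta)/\eta$. Choose $\eta'$ so that $f'(z_0)\eta'\le\eta$ for all $\rho\in[0,\rho_{\max}]$. On $\mathcal A_n$, uniformly over this interval,

$$\mathcal D+\rho(\mathcal I-R+3\eta)\le E'+\eta+o(1). \tag{13}$$

*Step 5: Choosing the deformation.* Since $\mathcal D\ge-o(1)$, (13) gives $\mathcal I\le R-2\eta$ at $\rho=\rho_{\max}$ for large $n$. On $\mathcal A_n$, $\mathcal I$ is Lipschitz in $\rho$, with a constant independent of $n$ and of the path. Fix a finite grid in $[0,\rho_{\max}]$, including the endpoints, on which neighboring values of $\mathcal I$ differ by at most $\eta$.

For each path in $\mathcal A_n$, take the first grid point at which $\mathcal I\le R-\eta$. If this point is $\rho=0$, then $Y'=Y$ and $\mathcal D=0$. Otherwise $\mathcal I>R-2\eta$, and (13) gives $\mathcal D\le E'+2\eta$ for large $n$.

The grid does not depend on $n$. Thus, for each large $n$, one grid point satisfies both $\mathcal I\le R-\eta$ and $\mathcal D\le E'+2\eta$ with probability at least some constant $p_*>0$. Applying (10) and (11) to that point gives

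$$\epsilon_n\ge(p_*-o(1))\,e^{-n(E'+2\eta)}.$$

Letting $\eta\to0$ completes the proof. ∎

*Converse Proof of Theorem 2.* Take the packet codes of Theorem 1(b), with $\delta=\delta_n\le e^{-n^2}$. Their outputs satisfy $\|Z^n\|^2/n\to P+1+\sigma^2$ in probability, so $\|X^n\|^2/n\to P$ in probability. Moreover,

$$I(X^n;Y^n|W,T)\ge I(X^n;Y^n|T)-\log|\mathcal W|\ge\tfrac n2\log\Omega-O(1).$$

Theorem 3 gives the bound $E_{\rm sp}(R,\Omega)$.

For the other bound, choose $s,\eta>0$ with $E_0'(s)+\eta<R$. For $\bar X\sim\phi_P$, define

$$\imath(x,y)=\log\frac{\phi_1(y-x)^{1/(1+s)}}{\mathbb E[\phi_1(y-\bar X)^{1/(1+s)}]}.$$

Gallager's tilted density is

$$\widetilde p(x,y)=\phi_P(x)\phi_1(y-x)e^{nE_0(s)-s\imath}=\phi_P(x)\,\widetilde p(y)\,e^{\imath}. \tag{14}$$

It is i.i.d. across channel uses, and under it $\imath$ has mean $nE_0'(s)$. Hence the open set $\mathcal O=\{|\imath-nE_0'(s)|<n\eta\}$ has tilted probability tending to one.

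For fixed $n$, the law of $X^n$ converges weakly to $\phi_P$ as $\delta\to0$, because the characteristic function of Gaussian noise has no zeros. We can therefore choose $\delta_n$ so small that, under the packet code and for large $n$,

$$\mathbb E\big[\mathbf 1_{\mathcal O}\,e^{nE_0(s)-s\imath}\big]\ge\tfrac12.$$

By (14), correct decoding contributes at most $e^{n(E_0'(s)+\eta)}/|\mathcal W|\to0$ to this expectation. The error is consequently at least

$$\big(\tfrac12-o(1)\big)\exp\big(-n[E_0(s)-sE_0'(s)+s\eta]\big).$$

Let $\eta\to0$, and let $s$ decrease to the solution of $E_0'(s)=R$. This gives the bound $E_{\rm iid}(R)$.

If $\rho(R,\Omega)\le1$, taking $r=R$ shows that $E_{\rm rc}(R,\Omega)\ge E_{\rm sp}(R,\Omega)$. This proves the stated condition for equality. As $J\uparrow I_Y$ with $R_1$ fixed, (2) gives $\gamma\to1$, $\rho\to0$, and $E_{\rm sp}\to0$. If $R_1<I_Z$, then $\underline E_{\rm iid}(R)$ stays bounded away from zero. If $R_1\ge I_Z$, then $R\to I_Y$, so $\underline E_{\rm iid}(R)=E_{\rm iid}(R)$ eventually. In both cases the condition holds on an interval. ∎

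*Proof of Corollary 1.* For the converse, append one coordinate that raises every codeword's energy to $nP$. Fano's inequality gives $I(X;Y|W)\ge nR'-o(n)$, so Theorem 3 applies with $\Omega=e^{2R'}$.

For achievability, use the code above with slightly smaller power and with $\Omega$ slightly above $e^{2R'}$. Take $l=W'$ and $L=\lceil e^{nR'}\rceil$. Condition each $U_w$ on having a typical norm, condition each $V_{w,l}$ on forming a typical pair with it, and omit $m_3$.

The energy constraint now holds for large $n$. The conditioning events have probabilities tending to one, so $m_1$ and $m_2$ have means at most two for wrong messages. The analysis of typical pairs then gives the exponent for $W$. Given $W$, the message $W'$ is decodable because $R'<\frac12\log\Omega$. Markov's inequality selects one codebook with both properties, and continuity removes the two perturbations. ∎

## V. Conclusion

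Theorem 1 reduces secure ISAC under a packet deadline to a single-packet problem in which only part of the information is urgent. For the scalar Gaussian channel, Theorem 2 gives the exact miss exponent at high rates, and Theorem 3 shows that no other arrangement of the urgent and delayed information improves on it.

Three questions remain open. The bounds of Theorem 2 need not meet at low rates, as is also the case for Shannon's bounds without secrecy. Our converse uses the stealth part of the secrecy measure, so under secrecy alone only the achievability bound is established. Finally, we have no single-letter exponent for general finite channels.
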